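# Online Constraint Tightening in Stochastic Model Predictive Control: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capone, Brüdigam and Hirche tune the constraint tightening of a predictive controller online by Gaussian process (GP) binary regression. Their main theorem states that the returned parameter meets the chance constraint, up to any margin, with high probability. We give a short proof that uses no posterior consistency theorem and needs no waiting time between updates. We keep their ergodicity, feasibility, smoothness and prior assumptions, with a few regularity conventions made explicit, such as a sigmoid that does not saturate. If the hyperparameters are fixed, or the inverse lengthscale has bounded prior support, nothing more is needed. For an unbounded inverse lengthscale, we need either bounded kernel derivatives and a corrected exponent in the tail assumption, or a large enough ratio of samples per round to rounds. A counterexample shows that the theorem is false without some such condition.

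## I. Introduction

A predictive controller can handle a chance constraint by imposing a tightened constraint on its nominal prediction. The tightening is usually computed from a model of the disturbance [1], [2]. Capone, Brüdigam and Hirche [3] learn it in closed loop instead. They try a sequence of tightening parameters, record when the constraint holds, fit a GP binary regression model, and return the cheapest tried parameter that the model declares admissible.

The difficulty in certifying this procedure is that the model must be accurate at one parameter, which the model itself selects. The only earlier proof we know is that of [3, Theorem 1]; we refer throughout to the arXiv version of October 2023. It starts from the posterior consistency theorem of Ghosal and Roy [4, Theorem 2] and transfers it to the closed loop through four lemmas. That theorem rests on a Karhunen–Loève expansion, maximal inequalities for derivatives of sample paths, entropy bounds for smooth functions, and exponentially powerful tests.

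The transfer also leaves two gaps. First, [3, Lemma 4] treats the labels as independent and the inputs as fixed. In the algorithm, the labels come from one trajectory and the inputs depend on earlier labels. Second, [4] controls the error averaged over all labels. Each of the $I$ rounds supplies only a fraction $1/I$ of them, so a small average does not bound the error at the returned parameter.

This article bounds the *sum* of the squared errors at the tried parameters, directly from Bayes' formula. The sum dominates each of its terms, so the guarantee follows at once.

### A. Contribution and Structure

(i) We prove the guarantee from Hoeffding's lemma and one estimate for finite-dimensional Gaussian vectors. Apart from textbook facts, the proof imports only Baxendale's ergodic theorem [5], which is already needed to state the result of [3]. (ii) The proof allows dependent labels, adaptive inputs and any waiting time. (iii) We show that the statement in [3] is false as printed for some priors with unbounded inverse lengthscale, and we give two repairs. Fixed hyperparameters need no repair.

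The tools have well-known origins. Bounding the numerator and denominator of a posterior separately goes back to Schwartz [6]. The use of Gaussian small-ball probabilities for this purpose follows [7]. Splitting a dependent sum into residue classes is due to Hoeffding [8]. The closest precedent for our treatment of the noise is [9], which combines that device with the method of mixtures (see [10]) for linear bandits. Our function $F$ is an offset process in the sense of [11]. The link between coverings and small balls is developed in [12], and low-rank kernel approximations valid for all designs appear in [13]. The counterexample exploits overfitting under a misspecified likelihood, a phenomenon studied in [14].

Sections II–IV describe the system and the model. Section V states the theorem, Section VI presents the counterexample, and Section VII concludes. The proofs are in the appendices.

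### B. Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $\mathbb I_E$ for the indicator of $E$. The letter $C$ denotes positive constants that may change from line to line. They do not depend on the number or length of the rounds, or on the data.

## II. Problem Setup

The system is
$$x_{t+1}=f(x_t,u_t,w_t),\tag{1}$$
with state $x_t\in\mathcal X\subseteq\mathbb R^{d_x}$, a fixed initial state $x_0$, and independent, identically distributed noise $w_t$. The *label* $y(x)$ of a state is $1$ if the constraint $h(x)\le0$ holds and $0$ otherwise. Given $\delta\in(0,1)$, the chance constraint asks that the long-run mean of the labels be at least $1-\delta$.

## III. Control Strategy and Closed-Loop Behavior

The input is $u_t=u^{\rm MPC}(x_t,\gamma)$, where $\gamma\in\Gamma\subset\mathbb R^d$ is the tightening parameter. We use only that this feedback law is measurable. Let $P_\gamma$ be the transition kernel of the closed loop.

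**Assumption 1.** There are a compact set $\mathcal C\subseteq\mathcal X$, a measurable $V:\mathcal X\to[1,\infty)$, a probability measure $\nu$, and positive constants $\beta,\tilde\beta,K$ and $\mu<1$ such that, for every $\gamma\in\Gamma$:

1. $P_\gamma(x,\cdot)\ge\tilde\beta\nu$ for $x\in\mathcal C$;
2. $P_\gamma V\le\mu V$ outside $\mathcal C$, and $P_\gamma V\le K$ on $\mathcal C$;
3. $\tilde\beta\nu(\mathcal C)\ge\beta$.

**Lemma 1** (Baxendale [5, Theorem 1.1]). *Under Assumption 1, each $P_\gamma$ has a unique stationary law $\pi_\gamma$. Put $H(\gamma)=\int y\,d\pi_\gamma$. There are $\vartheta>0$ and $\varphi\in(0,1)$ such that*
$$|P_\gamma^ty(x)-H(\gamma)|\le\vartheta V(x)\varphi^t\qquad\text{for all }x,\ \gamma,\ t.\tag{2}$$

The chance constraint therefore reads $H(\gamma)\ge1-\delta$.

**Assumption 2.** The set $\Gamma$ is compact, and $H(\gamma)>1-\delta+\varepsilon_{\rm feas}$ for some $\gamma\in\Gamma$ and $\varepsilon_{\rm feas}>0$.

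For hyperparameters $\theta=(\psi,\lambda)\in(0,\infty)^2$, let
$$k_\theta(\gamma,\gamma')=\psi^{-1}k_0(\lambda\gamma,\lambda\gamma').\tag{3}$$

**Assumption 3.** The kernel $k_0$ on $\mathbb R^d$ is nonsingular. In its second argument it has continuous partial derivatives up to order $r=2\alpha+2$, for an integer $\alpha\ge1$. Moreover $H=s\circ q^*$, where $s$ is a known Lipschitz sigmoid and $q^*$ lies in the reproducing kernel Hilbert space (RKHS) of (3) for $\lambda=\lambda^*$.

## IV. Learning the Probability of Constraint Satisfaction

Let $\Pi_\theta$ be the law of the centered GP with covariance $k_\theta$. The hyperparameters $\psi$ and $\lambda$ have independent priors. We allow point masses, so fixed hyperparameters are a special case.

The model uses the likelihood
$$\mathcal L(q)=\prod s(q(\gamma))^y\,\bigl(1-s(q(\gamma))\bigr)^{1-y},$$
where the product runs over the recorded pairs $(\gamma,y)$. Define
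$$Z_\theta(\mathcal A)=\int_{\mathcal A}\frac{\mathcal L(q)}{\mathcal L(q^*)}\,\Pi_\theta(dq),$$
and let $Z(\mathcal A)$ be its average over the prior of $\theta$. We omit $\mathcal A$ when it is the whole space.

The estimate $\hat H(\gamma)$ is the posterior mean of $s(q(\gamma))$. One may use the full posterior $Z(\cdot)/Z$, or draw $\theta$ from its posterior and use $Z_\theta(\cdot)/Z_\theta$. Our results hold for both choices.

**Assumption 4.** There are positive sequences $\psi_j,\lambda_j,M_j$ and positive constants $c,b_1,b_2$ such that the events $\psi<\psi_j$ and $\lambda>\lambda_j$ each have prior probability at most $e^{-cj}$, and
$$M_j^2\psi_j\lambda_j^{-2}\ge b_1j,\qquad M_j^{d/\alpha}\le b_2j.\tag{4}$$

Since these probabilities tend to zero, $\psi_j\le C$ and $\lambda_j\ge1/C$ for large $j$. Hence (4) forces $2\alpha\ge d$.

**Conventions.** Assumptions 1–4 are those of [3]. We read four points that are left implicit there as follows.

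- A sigmoid takes values in $(0,1)$, as it does in [4].
- The derivatives of $k_0$ are jointly continuous in the two arguments.
- The uniform distribution on $\Gamma$ has support $\Gamma$.
- The prior charges the lengthscale of Assumption 3, in the sense that
$$\Pr(|\lambda-\lambda^*|\le\epsilon)\ge\epsilon^2\quad\text{for small }\epsilon>0.\tag{5}$$

Under any prior, almost every point satisfies (5), by the Borel–Cantelli lemma applied to dyadic intervals. It therefore suffices that $q^*$ belong to the RKHS with positive prior probability.

The next condition is our repair. It is not in [3].

**Assumption 5.** Either the sequence $\lambda_j$ is bounded, or the derivatives of orders $0$ to $r$ in Assumption 3 are bounded and (4) holds with $\lambda_j^{-2\alpha}$ in place of $\lambda_j^{-2}$.

**Remark 1.** Assumption 5 adds nothing if the prior of $\lambda$ has bounded support. For fixed hyperparameters, Assumptions 4 and 5 together say only that $2\alpha\ge d$: take constant $\psi_j,\lambda_j$ and $M_j=\sqrt j$. The exponent $2\alpha$ and the bounded derivatives are also what Ghosal and Roy work with; see [4, Remark 1 and the proof of Lemma 1].

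## V. Online Update of Constraint Parameters

Algorithm 1 of [3] runs $I$ rounds, which we number from $1$. Round $i$ starts in some state $x$ and holds a parameter $\gamma_i$ fixed. It waits $T_{\rm wait}(x)$ steps and then records $T_{\rm col}$ consecutive labels. The model $\hat H_i$ is fitted to all data recorded so far.

The next parameter minimizes a cost $a^\top\gamma$ subject to $\hat H_i(\gamma)\ge1-\delta$. If this problem is infeasible, and in any case at every $c_{\rm rand}$-th update, the parameter is instead drawn uniformly from $\Gamma$. The output is chosen among the parameters at which data were recorded:
$$\gamma_{\rm out}\in\arg\min\bigl\{a^\top\gamma:\ \gamma\in\{\gamma_1,\dots,\gamma_I\},\ \hat H_I(\gamma)\ge1-\delta\bigr\}.\tag{6}$$

**Theorem 1.** *Let Assumptions 1–4 hold, with the conventions above. Fix $\rho_1>0$, $\rho_2\in(0,1)$ and $c_{\rm col}>0$. For each $I$, choose any $T_{\rm col}\ge c_{\rm col}I$ and any finite measurable $T_{\rm wait}\ge0$. Suppose that either*

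*(a) Assumption 5 holds, or*

*(b) $c_{\rm col}\ge c_0$, where $c_0$ depends only on $\rho_1,\rho_2,\varepsilon_{\rm feas}$, the closed loop and $x_0$.*

*Then, for all sufficiently large $I$, with probability at least $1-\rho_2$, problem (6) is feasible and*
$$H(\gamma_{\rm out})\ge1-\delta-\rho_1.\tag{7}$$

*Proof.* See Appendix A.

Case (a) gives the conclusion of [3, Theorem 1] for every $c_{\rm col}>0$. That theorem also requires
$$T_{\rm wait}(x)\ge\frac{\log(\vartheta V(x))+I\log2}{-\log\varphi},\tag{8}$$
which we allow but do not need.

**Remark 2.** As an alternative, [3] suggests maximizing the posterior density of $\theta$. Assumption 4 restricts only integrals of the prior density, so it cannot control a maximizer. Case (a) covers this alternative if the assumption is read pointwise: the prior density is bounded, and is at most $Ce^{-cj}$ where $\psi<\psi_j$ or $\lambda>\lambda_j$. We verify this at the end of Appendix A.

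### A. Discussion

By Taylor's theorem, the log-likelihood ratio is at most a noise term minus a multiple of the summed squared error. Hoeffding's lemma controls the noise term for each fixed function. A small-ball estimate is then used twice. Applied to a prior with inflated variance, it makes the noise bound uniform. Applied to the actual prior, it bounds the denominator in Bayes' formula from below. The random updates are needed only to visit one strictly admissible parameter.

## VI. Counterexample

**Proposition 1.** *There are a system and a model satisfying Assumptions 1–4 and our conventions, and schedules satisfying (8) and $T_{\rm col}\ge I$, with the following property. For $\rho_1=0.1$ and some $\rho_2>0$, the conclusion of Theorem 1 fails for every $I$.*

*System.* Let $\Gamma=[1,2]\cup[3,4]$, $a=1$ and $\delta=0.6$. Let $s$ be the logistic function. Put $q^*=-1$ on $[1,2]$ and $q^*=0$ elsewhere.

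Take $h(x)=x$, the nominal model $x^+=u$, the stage cost $u^2$ and horizon two. Tightening by $\gamma$ then gives $u^{\rm MPC}=-\gamma$. The true plant has $\mathcal X=[-4,1]$, $x_0=1$ and $w_t$ uniform on $[0,1]$. For a small $p>0$,
$$x_{t+1}=\begin{cases}-1,&w_t\le p\,s(q^*(-u_t)),\\ +1,&p\,s(q^*(-u_t))<w_t\le p,\\ x_t,&w_t>p.\end{cases}$$
Assumption 1 holds with $\mathcal C=\mathcal X$, $V=1$, $\tilde\beta=p/2$ and $\nu$ uniform on $\{\pm1\}$. Also $H=s\circ q^*$, so $H<0.3$ on $[1,2]$ and $H=1/2$ on $[3,4]$. This gives Assumption 2.

*Model.* Let $\psi$ be uniform on $[1,2]$. Draw $n\in\{4,8,16,\dots\}$ with probability proportional to $e^{-n}$, and then draw $\lambda$ uniformly from $[n^3,n^3+1]$. Choose smooth bounded functions $\chi\ge0$ and $\omega>0$, with bounded derivatives, such that for each $n$:

- $\chi=0$ on $[n^3,n^3+2n^2]\cup[3n^3,5n^3]$, and $\chi=1$ on $[n^3+3n^2,2n^3+2]$;
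- $\omega=e^{-n}$ on $[n^3,2n^3+2]$, and $\omega=n^{-1/2}$ on $[3n^3,5n^3]$.

Let $k_1$ be the Wendland function of class $C^{10}$ on $\mathbb R$, with $k_1(0)=1$. It is nonnegative, strictly positive definite and supported in $[-1,1]$, and its RKHS is a Sobolev space [15, Chapters 9 and 10]. Set
$$k_0(z,z')=\chi(z)\chi(z')+\omega(z)\omega(z')k_1(z-z').$$
The RKHS of $k_0$ contains all smooth compactly supported functions. Assumption 3 thus holds with $\alpha=4$ for every $\lambda^*$. Assumption 4 holds with $\psi_j=1$, $\lambda_j=Cj^3$ and $M_j=Cj^{7/2}$.

*Algorithm.* Take $\gamma_1=2$, $c_{\rm rand}=1$ and a constant waiting time satisfying (8). Let $T_{\rm col}$ be the power of two in $[I,2I)$.

The labels are strongly correlated, so their averages fluctuate more than the likelihood expects. The posterior explains this by a large $\lambda$, and the prior then forces $q\approx0$ near $\gamma=1$. Appendix B gives the proof.

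## VII. Conclusion

For fixed hyperparameters, and more generally under Assumption 5, the guarantee of [3] follows from a direct estimate of Bayes' formula. Without Assumption 5 it holds for large $c_{\rm col}$ but can fail otherwise. Our counterexample uses a nonstationary kernel. We do not know whether Assumption 5 can be dropped for stationary kernels.

## Appendix A – Proof of Theorem 1

Put
$$T=T_{\rm col},\qquad L=\lceil T^{1/(10r\alpha)}\rceil,\qquad j=TL^3.$$
Throughout, $I$ is large and $I\le CT$. Inside norms and inner products, a function on $\Gamma$ stands for its vector of values at $\gamma_1,\dots,\gamma_I$.

Since the kernel is continuous, so are $q^*$ and $H$. Hence $H(1-H)\ge v$ on $\Gamma$ for some $v>0$. Let $\bar y_i$ be the mean label of round $i$, write $H_i=H(\gamma_i)$, and define
$$\zeta_i=\frac{\bar y_i-H_i}{H_i(1-H_i)},\qquad\Delta_q=s\circ q-H,\qquad\ell(q)=\frac1T\log\frac{\mathcal L(q)}{\mathcal L(q^*)},$$
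$$F(q)=\langle\zeta,\Delta_q\rangle-\tfrac14\|\Delta_q\|^2=\|\zeta\|^2-\|\zeta-\tfrac12\Delta_q\|^2.\tag{9}$$
The function $p\mapsto\bar y_i\log p+(1-\bar y_i)\log(1-p)$ has derivative $\zeta_i$ at $H_i$. Its second derivative is at most $-1$ everywhere and at least $-C$ near $H_i$. Therefore
$$\ell(q)\le F(q)-\tfrac14\|\Delta_q\|^2\le\|\zeta\|^2\qquad\text{for all }q,\tag{10}$$
$$\ell(q)\ge-\|\zeta\|\,\|\Delta_q\|-C\|\Delta_q\|^2\qquad\text{if }\|\Delta_q\|\le v/2.\tag{11}$$

We first control the noise. This is the only step that involves the dynamics.

**Lemma 2.** *We have $\mathbb E\|\zeta\|^2\le C_0I/T$, where $C_0$ depends only on the closed loop and $x_0$. Moreover, let $\eta=v^2T/(4L)$. There is an event $E$ with $\Pr(E)\to1$, on which $\|\zeta\|\le L$, such that every fixed measurable $q$ satisfies*
$$\mathbb E\bigl[\mathbb I_E\,e^{\eta F(q)}\bigr]\le e^{CL}.$$

*Proof.* Let $x_{i,t}$ and $y_{i,t}$, for $t=1,\dots,T$, be the states and labels recorded in round $i$. Let $\mathcal F_{i,t}$ be the history up to $x_{i,t}$, including $\gamma_i$.

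Assumption 1 gives $P_\gamma^nV\le\mu^nV+K/(1-\mu)$. The length of a round is known at its start, so applying this round by round yields $\mathbb EV(x_{i,t})\le C$. For $t<t'$, (2) gives
$$\bigl|\mathbb E(y_{i,t}-H_i)(y_{i,t'}-H_i)\bigr|\le\vartheta\varphi^{t'-t}\,\mathbb EV(x_{i,t}).$$
Summing proves the first claim. Let $E$ be the event that $\|\zeta\|\le L$ and that $V(x_{i,t})\le T^3$ for all $i,t$. By Markov's inequality, $\Pr(E)\to1$.

For $t>L$, put $m_{i,t}=y_{i,t}-\mathbb E[y_{i,t}\mid\mathcal F_{i,t-L}]$, and write
$$\bar y_i-H_i=\bar m_i+e_i,\qquad\bar m_i=\frac1T\sum_{t>L}m_{i,t}.$$
On $E$, (2) gives $|e_i|\le L/T+\vartheta T^3\varphi^L\le2L/T$.

Let $u_i=\eta\Delta_q(\gamma_i)/(H_i(1-H_i))$, which is known at the start of round $i$. Fix a residue $n$ modulo $L$. Taken in time order across all rounds, the $m_{i,t}$ with $t\equiv n$ are martingale differences bounded by $1$. Each round contains at most $T/L$ of them. Hoeffding's lemma therefore gives $\mathbb Ee^{X_n}\le1$, where
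$$X_n=\frac LT\sum_iu_i\sum_{t\equiv n}m_{i,t}-\frac L{2T}\|u\|^2.$$
By convexity, the same bound holds for the average
$$X=\frac1L\sum_nX_n=\langle u,\bar m\rangle-\frac L{2T}\|u\|^2.$$
Finally, on $E$,
$$\eta F(q)\le\langle u,\bar m+e\rangle-\frac LT\|u\|^2\le X+\frac T{2L}\|e\|^2\le X+CL.\qquad\blacksquare$$

We turn to the prior. Of Assumptions 4 and 5, the next two lemmas use only that the derivatives of $k_0$ are bounded at the arguments that occur, and that
$$\psi_j\le C,\qquad\psi_j^{-1}(1+\lambda_j)^r\le Cj^{\,r/d-1-1/\alpha}.\tag{12}$$
For bounded $\lambda_j$, the first property follows from continuity. For (12), both alternatives in Assumption 5 give $\psi_j^{-1}\lambda_j^{2\alpha}\le Cj^{2\alpha/d-1}$. Raise this to the power $1+1/\alpha$, and use $\psi_j\le C$ and $\lambda_j\ge1/C$.

Let $\mathbb H$ be the RKHS of $k_0$, so that $q^*=g^*(\lambda^*\cdot)$ for some $g^*\in\mathbb H$. The reproducing property gives
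$$|g(z)-g(z')|^2\le\|g\|_{\mathbb H}^2\,\|k_0(z,\cdot)-k_0(z',\cdot)\|_{\mathbb H}^2\le C\|g\|_{\mathbb H}^2\,\|z-z'\|.\tag{13}$$
By the same bound on the kernel and Kolmogorov's criterion, the GPs have continuous versions. For fixed inputs, a comparison of covariances shows that under $\Pi_\theta$,
$$(q(\gamma_i))_{i\le I}\ \text{ has the law of }\ (\psi^{-1/2}G(\lambda\gamma_i))_{i\le I}.\tag{14}$$
Here $G$ is a standard Gaussian vector in the span of the functions $k_0(\lambda\gamma_i,\cdot)\in\mathbb H$. This span has dimension at most $I$.

**Lemma 3.** *Fix any inputs $\gamma_1,\dots,\gamma_I$. Let $\psi\ge\psi_j/L^6$, $\lambda\le\lambda_j$ and $|\lambda'-\lambda|\le T^{-2r}$. If $g\in\mathbb H$ and $\psi\|g\|_{\mathbb H}^2\le T/L^3$, then*
$$\Pi_\theta\bigl(\|q-g(\lambda'\cdot)\|\le2L^{-2}\bigr)\ge e^{-T/L^3}.$$

*Proof.* Split a cube containing $\Gamma$ into at most $CT/L^4$ equal cubes of side $\sigma\le(L^4/T)^{1/d}$. On each, let $J$ be tensor-product Lagrange interpolation at a regular grid of $r^d$ nodes. Then $(q-Jq)(\gamma)=\sum_zc_zq(z)$, where $z$ runs over $\gamma$ and the nodes of its cube, and $\sum_z|c_z|\le C$.

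This functional vanishes on polynomials of degree below $r$. Taylor's theorem in $z'$ therefore bounds its variance $\sum_{z,z'}c_zc_{z'}k_\theta(z,z')$ by $C\psi^{-1}(\lambda\sigma)^r$. By (12) and $r\ge4$,
$$\mathbb E\|q-Jq\|^2\le CT\Bigl(\frac{L^4}T\Bigr)^{r/d}L^6(TL^3)^{r/d-1-1/\alpha}\le CL^{7r+3}T^{-1/\alpha}\le CL^{-9}.$$
Also $\mathbb E\|q\|^2\le T^C$. So, with probability at least $1/2$, the vector $q$ lies within $L^{-2}/4$ of a ball of radius $T^C$ in the range of $J$. That range has dimension at most $CT/L^4$. These vectors are thus covered by $N\le\exp(CTL^{-4}\log T)$ balls of diameter $L^{-2}$, and one of the balls has probability at least $1/(2N)$.

If $q'$ is an independent copy of $q$, then $(q-q')/\sqrt2$ has the law of $q$. Considering the event that both copies fall in that ball, we obtain
$$\Pi_\theta(\|q\|\le L^{-2})\ge(2N)^{-2}\ge e^{-T/(2L^3)}.$$

By (14), the event $\|q\|\le L^{-2}$ corresponds to a symmetric set $S$ of values of $G$. Let $g'$ be the projection of $\psi^{1/2}g$ onto the span in (14). Projection preserves the values at the points $\lambda\gamma_i$, and
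$$\Pr(G-g'\in S)=e^{-\|g'\|_{\mathbb H}^2/2}\,\mathbb E\bigl[\mathbb I_S(G)\cosh\langle G,g'\rangle_{\mathbb H}\bigr]\ge e^{-T/L^3}.$$
This bounds the probability that $\|q-g(\lambda\cdot)\|\le L^{-2}$ from below. Finally, $\|g\|_{\mathbb H}^2\le j/\psi_j\le Cj^r\le CT^{r+1}$. By (13),
$$\|g(\lambda\cdot)-g(\lambda'\cdot)\|^2\le CT^{2-r}\le L^{-4}.\qquad\blacksquare$$

Together, the two lemmas bound the numerator in Bayes' formula. Let $\Theta=\{\theta:\psi\ge\psi_j,\ \lambda\le\lambda_j\}$.

**Lemma 4.** *With probability tending to one, all $\theta\in\Theta$ and $\rho\ge0$ satisfy*
$$Z_\theta(\|\Delta_q\|\ge\rho)\le e^{CT/L-T\rho^2/4}+e^{-T}.$$

*Proof.* Let $Q$ be the mixture of the laws $\Pi_{(\psi_j/L^6,\lambda)}$, with $\lambda$ uniform on $(0,\lambda_j]$. It does not depend on the data. By Lemma 2, Fubini's theorem and Markov's inequality, with probability tending to one $E$ occurs and
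$$\int e^{\eta F}\,dQ\le e^{T/L^3}.$$
We claim that on this event
$$F(g(\lambda'\cdot))\le C/L\qquad\text{whenever }0<\lambda'\le\lambda_j\text{ and }\|g\|_{\mathbb H}^2\le j/\psi_j.\tag{15}$$
Write $q_0=g(\lambda'\cdot)$. We may assume $F(q_0)\ge0$, so $\|\zeta-\frac12\Delta_{q_0}\|\le L$ by (9). Since $s$ is Lipschitz, (9) then gives $F\ge F(q_0)-C/L$ on the ball $\|q-q_0\|\le2L^{-2}$. By Lemma 3 and $\lambda_j\le T^C$, this ball has $Q$-measure at least $T^{-C}e^{-T/L^3}$. Hence
$$\eta\bigl(F(q_0)-C/L\bigr)\le2T/L^3+C\log T,$$
which proves (15).

Now let $\theta\in\Theta$ and use (14). Where $\|G\|_{\mathbb H}^2\le j$, (10) and (15) give $\ell\le C/L-\frac14\|\Delta_q\|^2$. This yields the first term. The remaining values of $G$ have probability at most
$$e^{-j/4}\,\mathbb Ee^{\|G\|_{\mathbb H}^2/4}\le2^{I/2}e^{-TL^3/4}.$$
As $\ell\le L^2$ by (10), they contribute at most $e^{-T}$. $\blacksquare$

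*Proof of Theorem 1.* Put $\rho=\frac12\min\{\rho_1,\varepsilon_{\rm feas}\}$ and $\mathcal B=\{q:\|\Delta_q\|\ge\rho\}$.

Consider case (a). Let $\Theta^*$ consist of the $\theta\in\Theta$ with $\psi\le C$ and $|\lambda-\lambda^*|\le T^{-2r}$. By (5), its prior probability is at least $\frac12T^{-4r}-2e^{-cj}\ge T^{-C}$. On $E$, (11) gives $\ell\ge-C/L$ whenever $\|q-q^*\|\le2L^{-2}$. Lemma 3 with $g=g^*$ and $\lambda'=\lambda^*$ now yields
$$Z_\theta\ge e^{-CT/L}\ \text{ for }\theta\in\Theta^*,\qquad\text{and hence}\qquad Z\ge e^{-CT/L}.\tag{16}$$
Hyperparameters outside $\Theta$ contribute at most $2e^{-cj}e^{TL^2}\le e^{-T}$ to $Z(\mathcal B)$. By Lemma 4, with probability tending to one,
$$\frac{Z(\mathcal B)}Z\le e^{CT/L}\bigl(e^{-T\rho^2/4}+2e^{-T}\bigr)\longrightarrow0.$$

In case (b), constant sequences satisfy (12), because $2\alpha\ge d$. Lemma 3 with a small constant $\psi_j$ and $\lambda_j=\lambda^*+1$ therefore still gives (16) on $E$. Take $c_0=16C_0/(\rho^2\rho_2)$. By Lemma 2, with probability at least $1-\rho_2/2$ we have $F\le\|\zeta\|^2\le\rho^2/8$ everywhere. Then $Z(\mathcal B)\le e^{-T\rho^2/8}$ by (10), and again $Z(\mathcal B)/Z\to0$.

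If $\theta$ is drawn from its posterior, $Z_\theta(\mathcal B)/Z_\theta$ has conditional mean $Z(\mathcal B)/Z$, so Markov's inequality makes it small as well. Outside $\mathcal B$, every coordinate of $\Delta_q$ is below $\rho$ in absolute value, and no coordinate ever exceeds $1$. In all cases, therefore, with probability at least $1-\rho_2/2-o(1)$,
$$\max_{i\le I}|\hat H_I(\gamma_i)-H(\gamma_i)|\le2\rho.\tag{17}$$

The set $\{H>1-\delta+\varepsilon_{\rm feas}\}$ is nonempty and open in $\Gamma$. With probability tending to one, one of the scheduled uniform draws lands in it. By (17), that draw is feasible for (6). Again by (17), every feasible point of (6) satisfies (7). $\blacksquare$

*Proof of Remark 2.* Let $\varpi$ be the prior density, and let $\hat\theta$ maximize $\varpi(\theta)Z_\theta$. The set $\Theta^*$ has bounded area and prior probability at least $T^{-C}$. So (16) gives $\varpi(\hat\theta)Z_{\hat\theta}\ge e^{-CT/L}$. Lemma 4 inside $\Theta$, and the pointwise tail bound outside it, give
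$$\varpi(\theta)Z_\theta(\mathcal B)\le C\bigl(e^{CT/L-T\rho^2/4}+e^{-T}\bigr)\qquad\text{for every }\theta.$$
Thus $Z_{\hat\theta}(\mathcal B)/Z_{\hat\theta}\to0$, and (17) follows. $\blacksquare$

## Appendix B – Proof of Proposition 1

For each $I$, all inputs lie in $[1,2]$ with positive probability, and the algorithm then fails. It thus suffices to bound the failure probability away from zero for large $I$.

The inputs are independent of the process noise, so the first claim of Lemma 2 holds conditionally on them. Put $R=2C_0+1$. The following two conditions then hold together with probability bounded away from zero:

- Exactly one input $\gamma_\circ$ lies in $[1,1+3/T]$, and $\gamma_\circ\le1+1/(RT)$.
- $\|\zeta\|^2\le2C_0$, so that $\ell\le2C_0$ by (10).

We work on this event and discard further events of vanishing probability. In particular, we may assume that the inputs are more than $T^{-3}$ apart.

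Let $\mathcal A=\{|q(\gamma_\circ)|>0.1\}$. We bound $Z(\mathcal A)$ over three ranges of $n$.

- The values $n\le T^{1/10}$ contribute $e^{o(T)}$. This is Lemma 4 with $\rho=0$, $\psi_j=1$ and $\lambda_j=\sqrt j$, which satisfy (12).
- For $T^{1/10}<n\le RT$, we have $\chi(\lambda\gamma_\circ)=0$, so $q(\gamma_\circ)$ has prior variance at most $e^{-2n}$. These values contribute at most $2\exp(2C_0T-e^{2T^{1/10}}/200)\le1$.
- The values $n>RT$ contribute at most $Ce^{(2C_0-R)T}\le1$.

Hence $Z(\mathcal A)\le e^{o(T)}$.

To bound $Z$ from below, take $n=T$, which has prior probability at least $e^{-T}$. Given $\theta$, the values of $q$ on $[1,2]$ are independent of those on $[3,4]$, so $Z_\theta$ factorizes.

On $[1,2]$, with prior probability at least $1/(CT)$, we have $|q(\gamma_\circ)|\le1/T$ and $|q+1|\le1/T$ at all other inputs. The log-likelihood of one label is $1$-Lipschitz in $q$. These inputs therefore contribute a factor of at least $e^{-I-T}/(CT)\ge e^{-3T}$.

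At the inputs in $[3,4]$, the values $q_i=q(\gamma_i)$ are independent with law $\mathcal N(0,1/(\psi T))$. Put $\xi_i=\bar y_i-\frac12$. Each such input contributes the factor
$$\mathbb E_{q_i}e^{T(\xi_iq_i-\log\cosh(q_i/2))}\ge\mathbb E_{q_i}e^{T(\xi_iq_i-q_i^2/8)}=\Bigl(1+\frac1{4\psi}\Bigr)^{-1/2}\exp\frac{T\xi_i^2}{2\psi+\frac12}\ge e^{T\xi_i^2/5-1}.$$
Altogether,
$$Z\ge\exp\Bigl(\frac T5\sum_{\gamma_i\in[3,4]}\xi_i^2-5T\Bigr).$$

For $\gamma_i\in[3,4]$, the central limit theorem for a two-state chain shows that $\sqrt T\,\xi_i$ converges in law to $\mathcal N(0,(2-p)/(4p))$, from either starting state. Fix $p$ small enough. Then each round $i\ge2$ has $\gamma_i\in[3,4]$ and $T\xi_i^2\ge300$ with conditional probability at least $1/4$, given the earlier rounds. With probability tending to one, at least $I/5$ rounds are of this kind. Since $I>T/2$, the sum above is at least $30$, and $Z\ge e^T$.

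It follows that $Z(\mathcal A)/Z\to0$, so
$$\hat H_I(\gamma_\circ)\ge s(-0.1)-o(1)>0.4=1-\delta.$$
For sampled hyperparameters, the same holds with probability tending to one, by Markov's inequality. Thus $\gamma_\circ$ is feasible for (6). Consequently $\gamma_{\rm out}\le\gamma_\circ$, and $H(\gamma_{\rm out})<0.3=1-\delta-\rho_1$. $\blacksquare$
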